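# Variables versus constraints in tight formulations for interval-dependent start-ups

Claude

*Autonomous unpublished manuscript*

**Abstract** When the cost of starting a machine depends on how long it has been off, dynamic programming gives a tight formulation with $O(n^2)$ variables for $n$ periods. We ask how many variables can be saved by allowing more constraints. We consider formulations whose constraints do not depend on the costs. When every down time is a separate start-up type and $n^2\le m\le 2^n$, we show that the least number of variables in a tight formulation with $m$ inequalities is $n^{2+o(1)}/\ln m$. In particular, a linear number of variables requires $\exp(n^{1-o(1)})$ inequalities, although the convex hull has dimension $O(n)$ and a formulation of quadratic size. The lower bound also holds for semidefinite formulations of order $m$, needs exactness only for nondecreasing time-invariant costs, and has a version for arbitrary time-invariant thresholds. On a periodic horizon it holds even for formulations designed for a single, suitably chosen, cost function.

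**Keywords** Unit commitment · Interval-dependent start-ups · Tight MIP formulations · Extended formulations · Semidefinite lifts

**Mathematics Subject Classification** 90C11 · 90C22 · 90C57

## 1 Introduction

A few additional variables can transform a machine scheduling model. For minimum up and down times, the convex hull in the state variables may have exponentially many facets (Lee et al. [11]), but $O(n)$ inequalities suffice once start-up variables are added (Malkin [13], Rajan and Takriti [19]). Queyranne and Wolsey [18] looked for such tight formulations with $O(n)$ variables in richer models, and found them for bounded up and down times. For $P$ start-up types they described the convex hull with $n(P+1)$ variables. When start-up costs are modeled in full detail this number is again quadratic. We show that this is essentially unavoidable, and we determine the cost in constraints of each saving in variables.

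We first recall some related work. Knueven et al. [10] model start-up costs with variables that match switch-offs to start-ups. Silbernagl et al. [20] treat exponential cooling with $O(n)$ temperature variables. For a fixed concave cost function, Brandenberg et al. [2] describe the convexified total start-up cost with $n+1$ variables and exponentially many inequalities.

Lower bounds for extended formulations, beginning with Yannakakis [22], usually concern the number of inequalities or the order of a matrix inequality. See Fiorini et al. [5], Lee et al. [12] and the recent results of Pelleriti and Pokutta [15,16]. Such bounds do not address our question, because a formulation with $O(n^2)$ inequalities exists. The bounds of Hildebrand et al. [8] and Cevallos et al. [3] count only integer variables, in formulations that need not be tight. For start-up models we know of no earlier lower bound on the total number of variables other than the dimension.

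In Sect. 2 we define the model and give a family of tight formulations that trade variables for inequalities. We then state the main result, Theorem 1: for time-invariant thresholds $\theta^0<\dots<\theta^P\le n$, a cost-independent tight formulation with $d$ variables and $m$ inequalities, or with a matrix inequality of order $m$, satisfies
$$d\,\ln(m+1)\ \ge\ n^{-o(1)}\sum_{p=1}^P(n-\theta^p).$$
For consecutive thresholds this matches the construction up to a factor $n^{o(1)}$. The bound is informative when $P$ is at least a fixed power of $n$, and says nothing about a bounded number of types. Sects. 3 and 4 contain the proof. In Sect. 5 we treat a single cost function on a periodic horizon.

The proof studies the space of affine functions of the variables, evaluated at schedules with one off-interval. If there are few constraints, this space contains functions with certain prescribed zeros. This step adapts Nayak's argument for random access codes [14] and uses Behrend's progression-free sets [1]. If there are few variables, functions with these zeros can be nearly recovered from their values along lines. This step draws on the outlier removal of Dunagan and Vempala [4] and the repeated sampling of Gross [7]. A second moment computation shows that the two conclusions are incompatible.

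**Notation**

- $[i,j]=\{i,\dots,j\}$, $g(T)=\sum_{u\in T}g(u)$, and $1_A$ is the indicator function of $A$.
- $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. $\|\cdot\|_1$ is the $\ell_1$ norm of a vector and the trace norm of a matrix.

## 2 Problem definitions and initial formulations

### 2.1 The problem with interval-dependent start-ups

We use the model of [18, Sect. 4]. There are $n\ge3$ periods and integer thresholds $0\le\theta^0<\dots<\theta^P\le n$. The machine is on in period 0, and on-intervals are unrestricted. An off-interval $[i,j-1]$ is *admissible* if $j\le n$ and $\theta^0<j-i\le\theta^P$, or if $j=n+1$ and $j-i\le\theta^P$. In the first case the start-up in $j$ has *type* $p$ when $\theta^{p-1}<j-i\le\theta^p$.

**Decision variables** Let $y_t=1$ if the machine is on in period $t$ and $y_t=0$ otherwise, with $y_0=1$. Let $s_p$ be the number of start-ups of type $p$. Write $X(\theta)\subset\mathbb Z^{n+P}$ for the set of vectors $(y,s)$ of schedules whose off-intervals are all admissible. These $n+P$ variables suffice to express period costs together with time-invariant start-up costs.

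**Formulations** A *formulation with $d$ variables and of order $m\ge1$* consists of a set $Q\subseteq\mathbb R^d$ and an affine map $\mathrm{proj}$ with $\mathrm{proj}(Q)\supseteq X(\theta)$. The set $Q$ is defined by any number of linear equations and a constraint $L(\xi)\succeq0$, where $L$ is an affine map into the symmetric $m\times m$ matrices. A linear formulation with $m$ inequalities is the diagonal case.

The formulation is *tight* if $\mathrm{proj}(Q)=\mathrm{conv}(X(\theta))$. It is *exact for monotone costs* if every objective $\sum_t r_ty_t+\sum_pc_ps_p$ with $r\in\mathbb R^n$ and $0\le c_1\le\dots\le c_P$ has the same minimum over $\mathrm{proj}(Q)$ as over $X(\theta)$. Every tight formulation has this property.

### 2.2 Trading variables for inequalities

Take a variable $x_{ij}\ge0$ for each admissible interval $[i,j-1]$, and impose, for $t\in[1,n]$ and $p\in[1,P]$,
$$y_t-y_{t-1}=z_t-w_t,\qquad z_t\le y_t,\tag{1}$$
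$$w_t=\sum_jx_{tj},\qquad z_t=\sum_ix_{it},\qquad s_p=\sum_{j\le n,\ \theta^{p-1}<j-i\le\theta^p}x_{ij}.\tag{2}$$
This describes a unit flow from node 0 to node $n+1$. Arc $(i-1,j)$ carries $x_{ij}$, arc $(t-1,t)$ carries $y_t-z_t$, and arc $(n,n+1)$ carries $y_n$. Paths correspond to schedules, so we obtain the familiar tight formulation with $O(n\theta^P)$ variables and at most $n^2$ inequalities.

**Proposition 1** *For every $h\in[1,\theta^P]$ there is a tight linear formulation with $O(n\theta^P/h)$ variables and at most $n^{15h}$ inequalities.*

*Proof* Divide the pairs $(i,j)$ into squares of side $h$. Only $O(n\theta^P/h^2)$ squares contain admissible pairs. Each square contributes to at most $4h$ of the sums in (2), and we replace its flow variables by these contributions. The vector of contributions ranges over a cone with at most $h^2$ generators. The linear span of a facet is spanned by fewer than $4h$ of them, so the cone has at most $(h^2+1)^{4h}\le n^{12h}$ facets. Together with (1), this gives at most $n+n^{2+12h}\le n^{15h}$ inequalities. □

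Our main result is the following.

**Theorem 1** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $n$ and $\theta$, every formulation with $d$ variables and of order $m$ that is exact for monotone costs satisfies*
$$d\,\ln(m+1)\ \ge\ c_\varepsilon\,n^{-\varepsilon}\sum_{p=1}^P(n-\theta^p).$$

**Corollary 1** *Let $\theta^p=p$ for $p\in[0,P]$, and let $m\ge n^2$. Among linear formulations, and also among semidefinite formulations, the least number $d^*$ of variables in a tight formulation of order at most $m$ satisfies*
$$\Omega_\varepsilon\Big(n^{-\varepsilon}\Big(n+\frac{nP}{\ln m}\Big)\Big)\ \le\ d^*\ \le\ O\Big(n+\frac{nP\ln n}{\ln m}\Big)$$
*for every $\varepsilon>0$.*

*Proof* Here $\sum_p(n-\theta^p)\ge P(n-1)/2$. Also $d^*\ge n$, because the feasible vectors $y$ affinely span $\mathbb R^n$. For the upper bound use (1)–(2) if $m<n^{15}$, and otherwise Proposition 1 with $h=\min\{P,\lfloor\ln m/(15\ln n)\rfloor\}$. □

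For $P=n$, Theorem 1 shows that $O(n)$ variables force $m\ge\exp(n^{1-o(1)})$. For general thresholds with $P\ge2$ and $\theta^{P-1}\le n/2$, it shows that the $n(P+1)$ variables of [18, Theorem 4] are optimal up to a factor $n^{o(1)}$ among formulations of polynomial order.

### 2.3 Reduction to sum functions

Let $E$ be a finite set of pairs $u=(a,b)$ of elements of an abelian group. A *sum function* on $E$ is a function of the form $f(a,b)=f_1(a)+f_2(b)+f_3(a+b)$.

**Definition** A *$(d,m)$-representation* of $E$ is a family of matrices $Y_u\succeq0$ ($u\in E$) of order $m$, spanning a space of dimension at most $d$, such that every nonnegative sum function on $E$ equals $u\mapsto\mathrm{tr}(XY_u)$ for some $X\succeq0$.

The next Lemma is the factorization argument of [6,22], with the dimension recorded.

**Lemma 1** *Let $Q\subseteq\mathbb R^d$ be defined by equations and a matrix inequality of order $m$, and let $\xi_u\in Q$ for $u\in E\neq\emptyset$. Suppose that every nonnegative sum function on $E$ equals $u\mapsto\lambda(\xi_u)$ for some affine $\lambda$ that is nonnegative on $Q$. Then $E$ has a $(d+1,m+1)$-representation.*

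*Proof* Work in the affine hull of $Q$, and let $\xi^0$ be relatively interior to $Q$. The kernel of $L(\xi^0)$ lies in the kernel of $L(\xi)$ for all $\xi\in Q$, and hence for all $\xi$ in the affine hull. After restricting $L$ to the orthogonal complement of this kernel, $\xi^0$ is strictly feasible. By semidefinite duality, each affine $\lambda\ge0$ on $Q$ equals $\mathrm{tr}(XL(\xi))+\kappa$ with $X\succeq0$ and $\kappa\ge0$. Take $Y_u=L(\xi_u)\oplus(1)$, padded with zeros if necessary. □

**Theorem 2** *For every $\varepsilon>0$ there is $c'_\varepsilon>0$ such that, if $E\subseteq[0,n]^2$ has a $(d,m)$-representation with $m\ge2$, then $d\ln m\ge c'_\varepsilon n^{-\varepsilon}|E|$.*

*Proof of Theorem 1 from Theorem 2* We may assume that $\sum_p(n-\theta^p)>0$. For $S\subseteq[1,n]$ put $\bar S=[1,n]\setminus S$ and
$$E=\{(i,\theta^p):\ i\in S,\ p\in[1,P],\ i+\theta^p\in\bar S\}.$$
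A random choice shows that $|E|\ge\frac14\sum_p(n-\theta^p)$ for some $S$. For $u=(i,\theta^p)\in E$, choose $\xi_u\in Q$ that projects onto the schedule whose only off-interval is $[i,i+\theta^p-1]$.

Given a nonnegative sum function $f$ on $E$, define
$$\lambda_0=\sum_{t\in S}f_1(t)(y_{t-1}-y_t)+\sum_pf_2(\theta^p)s_p+\sum_{t\in\bar S}f_3(t)(y_t-y_{t-1}),$$
$$\lambda_1=\sum_p\theta^ps_p-\sum_{t=1}^n(1-y_t),\qquad \lambda_2=\sum_ps_p-\sum_{t\in S}(y_{t-1}-y_t).$$
Consider a schedule with $y_n=1$. An off-interval $[i,j-1]$ of type $p$ contributes $\theta^p-(j-i)\ge0$ to $\lambda_1$ and $1-1_S(i)+1_S(j)\ge0$ to $\lambda_2$. So $\lambda_1+\lambda_2$ is a nonnegative integer, which vanishes exactly when every off-interval has $(i,j-i)\in E$. In that case $\lambda_0$ is the sum of the values $f(i,j-i)$.

Taking first $\mu$ and then $\mu'$ large, the function $\lambda_0+\mu(\lambda_1+\lambda_2)+\mu'(1-y_n)$ is therefore nonnegative on $X(\theta)$, and its coefficients on $s$ are nonnegative and nondecreasing. By exactness it is nonnegative on $\mathrm{proj}(Q)$. Its value at $\mathrm{proj}(\xi_u)$ is $f(u)$. Now apply Lemma 1 and Theorem 2, noting that $d\ge1$. □

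## 3 Spaces of functions with prescribed zeros

Fix $0<\varepsilon\le\frac12$ and a prime $q$ with $q^\varepsilon\ge4$, and put $\ell=\lceil2/\varepsilon\rceil$. In Sects. 3 and 4, implied constants depend only on $\varepsilon$ and $q$. The letters $G$ and $H$ denote finite vector spaces over $\mathbb F_q$.

### 3.1 Lines, labels and heights

The *directions* are the $q+1$ elements $\pi\in\mathbb F_q\cup\{\infty\}$. Put $(\alpha_\pi,\beta_\pi)=(1,\pi)$ for $\pi\ne\infty$, and $(\alpha_\infty,\beta_\infty)=(0,1)$. A *$\pi$-line* of $G\times G$ is a coset of $\{(\alpha_\pi v,\beta_\pi v):v\in G\}$. Two distinct points share at most one line.

A *labelling in $H$* consists of a linear map $\phi:G\to H$ and elements $a_0,b_0\in H$. The label of the point $(a,b)$ is $(\phi a+a_0,\phi b+b_0)$. We call its two components the labels of $a$ and $b$. Their sum depends only on $a+b$ and is called the label of $a+b$.

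**Observation 1** *Under a uniformly random labelling, the label of a point $u$ is uniform on $H\times H$. Given this label, the label of $v\ne u$ is uniform on the $\pi$-line through it if $u$ and $v$ share a $\pi$-line, and uniform on $H\times H$ if they share no line.*

Indeed, the label of $u$ is independent of $\phi$, and the points share a line exactly when the two components of $v-u$ are linearly dependent.

The *height* $\mathrm{ht}(M)$ of a rational subspace $M\subseteq\mathbb R^U$ is the determinant of the lattice $M\cap\mathbb Z^U$, with $\mathrm{ht}(\{0\})=1$. Its square is a positive integer, so $\psi(M)=\dim M+\ln\mathrm{ht}(M)$ is nonnegative.

**Observation 2** *(i) Adding an integer vector $v\notin M$ to $M$ increases $\psi$ by at most $1+\ln\|v\|$.*

*(ii) Let $\tau$ be the diagonal entry at $u$ of the orthogonal projector onto $M$. Deleting coordinate $u$ decreases $\psi$ by at least $\tau/2$.*

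*Proof* For (i), append $v$ to a lattice basis. For (ii) with $\tau<1$, deleting row $u$ from a lattice basis multiplies its Gram determinant by $1-\tau$. In both cases the resulting vectors generate a full-rank sublattice of the new lattice, so their determinant bounds the new height from above. If $\tau=1$, the unit vector $e_u$ extends to a lattice basis whose other vectors vanish at $u$. Then the height is unchanged and the dimension drops by one. □

A *line system* on $U\subseteq G\times G$ is a family of subspaces $M_\pi\subseteq\mathbb R^U$, where $M_\pi$ is spanned by integer vectors that are each supported on a single $\pi$-line. Let $\Pi_\pi$ be the orthogonal projector onto $M_\pi$. It is block diagonal, with one block for each $\pi$-line. Let $\Pi$ be the orthogonal projector onto $M=\sum_\pi M_\pi$.

**Lemma 2** *If $\sum_\pi\dim M_\pi\le D$ and all diagonal entries of all the $\Pi_\pi$ are at most $\eta$, then $\Delta=\Pi-\sum_\pi\Pi_\pi$ satisfies $\|\Delta\|^2\le q\eta D$.*

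*Proof* Form a matrix $Z$ by placing orthonormal bases of the $M_\pi$ side by side. Then $\sum_\pi\Pi_\pi=ZZ^\top$ has range $M$ and the same nonzero eigenvalues as $Z^\top Z$. Hence
$$\|\Delta\|^2\le\|I-Z^\top Z\|^2=\sum_{\pi\ne\pi'}\mathrm{tr}(\Pi_\pi\Pi_{\pi'}).$$
Distinct points share at most one line, so each trace equals $\sum_u\Pi_\pi(u,u)\Pi_{\pi'}(u,u)\le\eta\dim M_\pi$. □

### 3.2 Recovery along lines

Let $E\subseteq G\times G$ and $N=|E|\ge2$. Given a labelling in $\mathbb F_q^\ell$, let $F$ be the set of $(a,b)\in E$ such that, for some $i\in[1,\ell]$, the labels of $a$ and $b$ both begin with $i-1$ zeros followed by a 1.

**Proposition 2** *Let $V\subseteq\mathbb R^E$ be a subspace of dimension $d\ge1$, and put $D=3(\ell+1)dN^\varepsilon\ln(1+N^2)$. There are a labelling in $\mathbb F_q^\ell$, a set $U\subseteq E$ of $\Omega(N)$ points with label $(0,0)$, and a line system on $U$ with $\sum_\pi\dim M_\pi\le D$, such that*
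$$\sum_i\Big\|\Big(I-\sum_\pi\Pi_\pi\Big)(g_i|_U)\Big\|^2=O\Big(\frac{D^2\ln N}{N}\Big)\tag{3}$$
*for every orthonormal basis $(g_i)$ of $V_F=\{g\in V:g|_F=0\}$.*

With the zero line system the left side could be as large as $d$. The improvement to roughly $d^2/N$ is what makes the final bound sharp.

*Proof* Put
$$\sigma=N^{-\varepsilon},\qquad\gamma=(2q^2)^{-\ell},\qquad\eta=\frac{4D(1+\ln(5N))}{\gamma N}.$$
We maintain a subspace $V'\subseteq V$, a set $U\subseteq E$ and a line system on $U$. Initially these are $V$, $E$ and the zero system. Whenever $U$ shrinks, the spaces $M_\pi$ are restricted to the remaining coordinates.

Let the columns of $J$ be the restrictions to $U$ of a basis of $V'$ that is orthonormal in $\mathbb R^E$. Thus $J$ has operator norm at most 1. Define
$$K=(I-\Pi)J,\qquad R=N^2K(I+N^2K^\top K)^{-1}K^\top.$$
Then $0\preceq R\preceq I$, $\operatorname{rank}R\le d$, and $R\Pi_\pi=0$ for all $\pi$. Since $\|Kx\|$ is the distance from $Jx$ to $M$, neither enlarging $M$ nor shrinking $U$ increases $K^\top K$ in the semidefinite order.

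We alternate $\ell+1$ cleaning phases with $\ell$ sampling phases, beginning and ending with cleaning.

**Cleaning** Apply the following operations until neither is possible.

(a) If a unit vector $v$ supported on a $\pi$-line has $v^\top Rv>\sigma$, round $4Nv$ to a nearest integer vector $\hat v$ and add $\hat v$ to $M_\pi$.

(b) If $\Pi_\pi(u,u)>\eta$ for some $\pi$ and $u$, delete $u$ from $U$.

In (a) the rounding error has norm at most $\sqrt N/2\le N\sqrt\sigma$. So $\|\hat v\|\le5N$ and $\|R^{1/2}\hat v\|\ge3N\sqrt\sigma$. The normalized component $v'$ of $\hat v$ orthogonal to $M$ therefore satisfies $v'^\top Rv'\ge\sigma/3$.

Operation (a) replaces $K$ by $(I-v'v'^\top)K$. By the matrix determinant lemma, this multiplies $\det(I+N^2K^\top K)$ by $1-v'^\top Rv'$. This determinant lies between 1 and $(1+N^2)^d$, and (b) does not increase it. Hence (a) occurs at most $3d\ln(1+N^2)/\sigma$ times per phase, and at most $D$ times in all.

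By Observation 2, $\sum_\pi\psi(M_\pi)$ increases only in (a), and then by at most $1+\ln(5N)$. Each operation (b) decreases it by at least $\eta/2$. So (b) occurs at most $\gamma N/2$ times in all.

**Sampling** Take a uniformly random labelling in $\mathbb F_q$. Let $U'$ consist of the points of $U$ with label $(0,0)$. Let $V''$ consist of the functions in $V'$ that vanish at the points of $U$ with label $(1,1)$. Let $\Gamma$ be the diagonal matrix with entry $q^2$ at the latter points and 0 elsewhere.

By Observation 1, $\mathbb E\,\Gamma=I$. Moreover $\mathbb E[\Gamma_{uu}\Gamma_{vv}]$ equals $q^2$ if $u=v$, equals $q$ if $u\ne v$ share a line, and equals 1 otherwise. It follows that
$$\mathbb E[\Gamma\Pi_\pi\Gamma]=q\Pi_\pi+(q^2-q)\,\mathrm{diag}(\Pi_\pi),\tag{4}$$
$$\mathbb E[(I-\Gamma)R^2(I-\Gamma)]=(q-1)\sum_\pi(R^2)_\pi\preceq q^2\sigma I.\tag{5}$$
Here $(R^2)_\pi$ retains only the blocks of $R^2$ on $\pi$-lines. The last inequality holds because $R^2\preceq R$ and (a) is no longer possible.

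If $x$ is the coordinate vector of a function in $V''$, then $\Gamma Jx=0$, and so $\Gamma Kx=-\Gamma\Pi Jx$. Therefore $Kx=\widetilde Kx$, where
$$\widetilde K=(I-R)K+R(I-\Gamma)K-\sum_\pi R\Gamma\Pi_\pi J-R\Gamma\Delta J.$$
We bound the terms separately.

- The singular values of $(I-R)K$ have the form $\varsigma/(1+N^2\varsigma^2)\le1/(2N)$. As $d\le N$, we get $\|(I-R)K\|^2\le1/N$.
- By (5), $\mathbb E\|R(I-\Gamma)K\|^2\le q^2\sigma\|K\|^2$.
- By (4) and $R\Pi_\pi=0$, we have $\mathbb E\|R\Gamma\Pi_\pi J\|^2\le q^2\eta\,\mathrm{tr}(R^2)\le q^2\eta d$.
- By Lemma 2, $\|R\Gamma\Delta J\|^2\le q^5\eta D$.

Since $d\le D$ and $1/N\le\eta D$, this gives $\mathbb E\|\widetilde K\|^2=O(\sigma\|K\|^2+\eta D)$.

Also $\mathbb E|U'|=|U|/q^2$, so $|U'|\ge|U|/(2q^2)$ with probability at least $1/(2q^2)$. By Markov's inequality, some labelling with this property has $\|\widetilde K\|^2\le4q^2\,\mathbb E\|\widetilde K\|^2$. Fix it, and replace $(V',U)$ by $(V'',U')$. Then
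$$\|K_{\mathrm{new}}\|^2\le\|\widetilde K\|^2=O(\sigma\|K\|^2+\eta D).\tag{6}$$

**Conclusion** The $\ell$ chosen labellings together form a labelling in $\mathbb F_q^\ell$. The final set $U$ has label $(0,0)$ and at least $\gamma N-\gamma N/2$ points. Every point at which vanishing was imposed lies in $F$, so $V_F$ is contained in the final space $V'$.

Initially $\|K\|^2=d\le N$. By (6), at the end $\|K\|^2=O(\sigma^\ell N+\eta D)=O(\eta D)$. Finally $(I-\sum_\pi\Pi_\pi)J=K+\Delta J$, and Lemma 2 gives (3). □

## 4 The lower bound

To prove Theorem 2, we first show how a representation of small order produces functions with many zeros. We then construct the sum functions to which this is applied.

### 4.1 Combining the zeros of two inequalities

We use two known facts.

- If $S_1,\dots,S_k$ are symmetric matrices of order $m$ with operator norm at most 1, and the signs are independent and uniform, then $\mathbb E\,\lambda_{\max}(\sum_j\pm S_j)\le\sqrt{2k\ln m}$ (Tropp [21, Theorem 4.6.1]).
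- If $\rho,\rho'\succeq0$, then $\|\rho^{1/2}-\rho'^{1/2}\|^2\le\|\rho-\rho'\|_1$ (Powers and Størmer [17]).

**Lemma 3** *Let $Y_u\succeq0$ ($u\in E$) have order $m\ge2$, and let $V$ be the space of all functions $u\mapsto\mathrm{tr}(\Lambda Y_u)$ with $\Lambda\in\mathbb R^{m\times m}$. Let $k\ge8\ln m$ and $T\subseteq E$. For each $\omega\in\{0,1\}^k$, suppose that $X_\omega\succeq0$ and that $f_\omega(u)=\mathrm{tr}(X_\omega Y_u)$ equals 1 on $T$. Write $f_j^i$ for the average of $f_\omega$ over all $\omega$ with $\omega_j=i$. Then there are $g_1,\dots,g_k\in V$ with*
$$|g_j|\le\sqrt{f_j^0f_j^1}\ \text{ on }E\qquad\text{and}\qquad\frac1k\sum_jg_j(T)\ge\frac{|T|}2.$$

*Proof* We may assume that $T\neq\emptyset$. Let $Y$ be the average of $Y_u$ over $T$. Each $\rho_\omega=Y^{1/2}X_\omega Y^{1/2}$ is positive semidefinite with trace 1. Define the averages $X_j^i$ and $\rho_j^i$ in the same way as $f_j^i$, and let $S_j$ be the matrix sign of $\rho_j^0-\rho_j^1$. The first fact gives
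$$\frac12\sum_j\|\rho_j^0-\rho_j^1\|_1=\mathbb E_\omega\,\mathrm{tr}\Big(\rho_\omega\sum_j(-1)^{\omega_j}S_j\Big)\le\sqrt{2k\ln m}\le\frac k2.\tag{7}$$
Take polar decompositions $(X_j^i)^{1/2}Y^{1/2}=O_j^i(\rho_j^i)^{1/2}$ with $O_j^i$ orthogonal, and put
$$g_j(u)=\mathrm{tr}\big((X_j^0)^{1/2}O_j^0(O_j^1)^\top(X_j^1)^{1/2}Y_u\big).$$
This is the inner product of the two matrices $(O_j^i)^\top(X_j^i)^{1/2}Y_u^{1/2}$, $i=0,1$, whose squared norms are $f_j^i(u)$. The first claim follows from the Cauchy–Schwarz inequality. By the second fact,
$$g_j(T)/|T|=\mathrm{tr}\big((\rho_j^0)^{1/2}(\rho_j^1)^{1/2}\big)\ge1-\tfrac12\|\rho_j^0-\rho_j^1\|_1.$$
Now average over $j$ and use (7). □

### 4.2 A family of valid inequalities

**Lemma 4** *For every $k\ge1$ there are a space $H$ with $|H|=O(k^{1+2\varepsilon})$, functions $W_1,\dots,W_k:H\times H\to\{0,\pm1\}$, and subsets $A_\omega,B_\omega$ ($\omega\in\{0,1\}^k$) and $C$ of $H$, with the following properties.*

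*(i) $W_j$ has $2^{q+1}$ nonzero values, sums to zero on every line, and has $W_j(0,0)=1$.*

*(ii) There are no $a\in A_\omega$ and $b\in B_\omega$ with $a+b\in C$.*

*(iii) The function $2-1_{A_\omega}(a)-1_{B_\omega}(b)-1_C(a+b)$ equals 1 at $(0,0)$. At each other point of the support of $W_j$, it vanishes either for all $\omega$ with $\omega_j=0$ or for all $\omega$ with $\omega_j=1$.*

*Proof* We begin with Behrend's construction [1]. Let $r$ be least with $q^{(1-\varepsilon)r-2}\ge k$, so that $q^r=O(k^{1+2\varepsilon})$. The vectors in $[0,(q-1)/2]^r$ have at most $rq^2$ different norms. Hence at least $(q/2)^r/(rq^2)\ge(q/4)^r/q^2\ge k$ of them lie on one sphere. Call $k$ of these $\tau_1,\dots,\tau_k$. An equation $\tau_i+\tau_j=2\tau_l$ modulo $q$ also holds over the integers, and so forces $i=j=l$.

Let $H=\mathbb F_q^{q+1}\times\mathbb F_q^r$, where the first factor has a basis $(e_\pi)$ indexed by the directions. Put $v_{j\pi}=(e_\pi,\tau_j)$ for $\pi\in\{0,\infty\}$, and $v_{j\pi}=(e_\pi,0)$ otherwise. For a set $S$ of directions let
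$$a_{jS}=\sum_{\pi\in S}\alpha_\pi v_{j\pi},\qquad b_{jS}=\sum_{\pi\in S}\beta_\pi v_{j\pi}.$$
For fixed $j$ the points $(a_{jS},b_{jS})$ are distinct. Let $W_j$ equal $(-1)^{|S|}$ at these points and 0 elsewhere. Sets that differ only in $\pi$ give points on the same $\pi$-line, which proves (i).

Define
$$A_\omega=\{a_{jS}:\omega_j=0,\ S\not\subseteq\{\infty\}\},\qquad B_\omega=\{v_{j\infty}:\omega_j=1\},$$
and let $C$ consist of all the sums $a_{jS}+b_{jS}$.

If (ii) fails, then $a_{iS}+v_{j\infty}=a_{lS'}+b_{lS'}$ with $\omega_i=0$, $\omega_j=1$ and $S\not\subseteq\{\infty\}$. For $\pi\notin\{0,\infty\}$, the $e_\pi$-coordinate gives $1_S(\pi)=(1+\pi)1_{S'}(\pi)$, whence $\pi\notin S$. So $0\in S$. The $e_0$- and $e_\infty$-coordinates then give $0,\infty\in S'$. The second component now reads $\tau_i+\tau_j=2\tau_l$. Thus $i=j$, a contradiction.

For (iii), note that $0\in C$ and $0\notin A_\omega\cup B_\omega$. At $(a_{jS},b_{jS})$ the function vanishes if $S\not\subseteq\{\infty\}$ and $\omega_j=0$, and also if $S=\{\infty\}$ and $\omega_j=1$. □

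### 4.3 Proof of Theorem 2

**Proposition 3** *If $E\subseteq G\times G$ has $N\ge1$ points and a $(d,m)$-representation with $m\ge2$, then $d\ln m=\Omega(N^{1-4\varepsilon})$.*

*Proof* Let $V$ be the space of Lemma 3. It contains the constants and has dimension at most $d$, so we may assume that $d=\dim V\ge1$. Put $k=\lceil8\ln m\rceil$. The claim is trivial if $k>N$, so assume that $k\le N$.

Proposition 2 gives a *first labelling*, the sets $F$ and $U$, and a line system. Let $K'$ be the matrix whose columns are the vectors in (3). Take $H$ from Lemma 4, put $h=|H|$, and choose a uniformly random *second labelling* in $H$. For each $\omega$ define three subsets of $G$:

- $a\in\widetilde A_\omega$ if the leading nonzero entry of its first label is 1, or if its first label is zero and its second label is in $A_\omega$;
- $b\in\widetilde B_\omega$ if its first label is zero and its second label is in $B_\omega$;
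- $a+b\in\widetilde C$ if the leading nonzero entry of its first label is 2, or if its first label is zero and its second label is in $C$.

The three memberships never hold together. Indeed, if $b\in\widetilde B_\omega$, then $a$ and $a+b$ have the same first label. A nonzero label cannot lead with both 1 and 2, and for a zero label Lemma 4(ii) applies. So the sum function
$$f_\omega(a,b)=2-1_{\widetilde A_\omega}(a)-1_{\widetilde B_\omega}(b)-1_{\widetilde C}(a+b)$$
takes values between 0 and 2. It vanishes on $F$. It equals 1 on the set $T$ of points of $U$ with second label $(0,0)$.

Lemma 3 now gives $g_1,\dots,g_k\in V_F$ with $|g_j|\le2$. For $u\in U$, let $\chi_j(u)$ be the value of $W_j$ at the second label of $u$. By Lemma 4(iii), $g_j$ vanishes on the support of $\chi_j$ outside $T$, so $\langle g_j|_U,\chi_j\rangle=g_j(T)$.

We have $g_j|_U=\sum_\pi\Pi_\pi(g_j|_U)+K'x_j$, where $\|x_j\|=\|g_j\|\le2\sqrt N$. Hence, for every second labelling,
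$$\frac{|T|}2\le\frac1k\sum_j\Big(2\sum_\pi\|\Pi_\pi\chi_j\|_1+2\sqrt N\,\|K'^\top\chi_j\|\Big).\tag{8}$$

We take expectations in (8). The matrices $\Pi_\pi$ and $K'$ do not depend on the second labelling, and $\mathbb E|T|=|U|/h^2$. By Observation 1 and Lemma 4(i),
$$\mathbb E[\chi_j\chi_j^\top]=2^{q+1}h^{-2}I.$$
Therefore
$$\mathbb E\|\Pi_\pi\chi_j\|^2=O(D/h^2),\qquad\mathbb E\|K'^\top\chi_j\|^2=O\big(D^2\ln N/(Nh^2)\big).$$
As $\Pi_\pi$ is block diagonal, $\Pi_\pi\chi_j$ is supported on points whose second label lies on a $\pi$-line meeting the support of $W_j$. The expected number of such points is at most $2^{q+1}N/h$. The Cauchy–Schwarz inequality gives $\mathbb E\|\Pi_\pi\chi_j\|_1=O(\sqrt{ND}\,h^{-3/2})$.

Substituting in (8) and multiplying by $h^2/N$, we obtain
$$1=O\Big(\sqrt{Dh/N}+(Dh/N)\sqrt{\ln N}\Big).$$
So $Dh=\Omega(N/\sqrt{\ln N})$. Since $D=O(dN^\varepsilon\ln N)$ and $h=O(kN^{2\varepsilon})$, it follows that $dk=\Omega(N^{1-4\varepsilon})$. □

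It remains to pass from $\mathbb Z$ to $G$. Let $E\subseteq[0,n]^2$ be nonempty, let $\nu$ be least with $q^\nu>n$, and put $G=\mathbb F_q^\nu$. Choose $a_0$ and $b_0$ independently and uniformly modulo $q^\nu$. Call $a$ *good* if every base-$q$ digit of $(a+a_0)\bmod q^\nu$ is at most $(q-1)/2$. Define good $b$ in the same way, using $b_0$. For some choice of $a_0,b_0$, the set $E'$ of pairs in $E$ with both entries good satisfies
$$|E'|\ge4^{-\nu}|E|\ge(qn)^{-\varepsilon}|E|.$$

The digit vectors embed $E'$ in $G\times G$. No carries occur, so the sum of the two digit vectors depends only on $a+b$. A nonnegative sum function on the image is therefore a sum function on $E'$. It extends to a nonnegative sum function on $E$ if $f_1$ and $f_2$ are given large values at entries that are not good.

The image thus inherits a $(d,m)$-representation. Proposition 3 and $|E'|\le(n+1)^2$ give $d\ln m=\Omega(n^{-9\varepsilon}|E|)$. As $\varepsilon$ can be arbitrarily small, this proves Theorem 2, and with it Theorem 1. □

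## 5 Extensions

Theorem 1 concerns formulations that serve all monotone costs. For periodic schedules, studied with interval bounds by Kalinowski et al. [9], this restriction can be removed. Let the periods be the residues modulo $n$. For nonzero $y\in\{0,1\}^n$, let $c(y)$ be the sum of $c_j$ over the lengths $j$ of its cyclic off-intervals.

**Corollary 2** *For every $n\ge100$ there are costs $0\le c_1\le\dots\le c_{n-1}$ with the following property. For each $\varepsilon>0$, every linear or semidefinite formulation with $d$ variables and of order $m$ that projects onto*
$$\mathrm{conv}\{(y,\kappa):\ y\in\{0,1\}^n\setminus\{0\},\ \kappa\ge c(y)\}$$
*satisfies $d\ln(m+1)=\Omega_\varepsilon(n^{2-\varepsilon})$.*

*Proof* Put $r=\lfloor n/100\rfloor$. By [1] there is a set $B\subseteq[0,r]$ of size $r^{1-o(1)}$ with no nontrivial three-term arithmetic progression. Let
$$\mathcal G=\{20r+2b:b\in B\}\cup\{n-40r-4b:b\in B\}.$$
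Put $c_j=j$ if $j+1\in\mathcal G$, and $c_j=j+1$ otherwise.

The inequality $\kappa\ge\sum_t(1-y_t)$ is valid. Consider the face on which it holds with equality and $y_t=0$ except at even $t$ in the windows $[0,2r]$, $[20r,24r]$ and $[40r,46r]$. On this face the distance from each on-period to the next lies in $\mathcal G$. Such a step can only lead from a window to the cyclically next one. The on-periods are therefore
$$2a,\qquad20r+2(a+b),\qquad40r+2(a+b+b')$$
with $a\in[0,r]$ and $b,b'\in B$. The closing step requires $b+b'=2b''$ for some $b''\in B$, so $b=b'$.

The vertices of the face thus correspond to $E=\{(a,a+2b):a\in[0,r],\ b\in B\}$, which has $n^{2-o(1)}$ elements. The on-periods in the first and third windows record the two entries of a pair, and the one in the second window records their sum. So every sum function on $E$ is linear in $y$. Add the equations of the face to the formulation, and apply Lemma 1 and Theorem 2. □

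We have not proved the corresponding statement for a single cost function on the ordinary horizon. It also remains open whether the factor $n^{-\varepsilon}$ in Theorem 1 can be replaced by a constant, and whether Theorem 1 is nearly attained for all thresholds throughout the range of $m$.

## References

1. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
2. Brandenberg, R., Huber, M., Silbernagl, M.: The summed start-up costs in a unit commitment problem. arXiv:1503.01281 (2015)
3. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. In: Proc. SODA (2018)
4. Dunagan, J., Vempala, S.: Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci. **68**, 335–373 (2004)
5. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2) (2015)
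6. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
7. Gross, D.: Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inf. Theory **57**, 1548–1566 (2011)
8. Hildebrand, R., Weismantel, R., Zenklusen, R.: Extension complexity lower bounds for mixed-integer extended formulations. In: Proc. SODA (2017)
9. Kalinowski, T., Lidén, T., Waterer, H.: Tight MIP formulations for bounded length cyclic sequences. arXiv:1809.01773 (2018)
10. Knueven, B., Ostrowski, J., Watson, J.-P.: A novel matching formulation for startup costs in unit commitment. Math. Program. Comput. **12**, 225–248 (2020)
11. Lee, J., Leung, J., Margot, F.: Min-up/min-down polytopes. Discrete Optim. **1**, 77–85 (2004)
12. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC (2015)
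13. Malkin, P.: Minimum runtime and stoptime polyhedra. Working paper, CORE, Université catholique de Louvain (2003)
14. Nayak, A.: Optimal lower bounds for quantum automata and random access codes. In: Proc. FOCS (1999)
15. Pelleriti, N., Pokutta, S.: A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834 (2026)
16. Pelleriti, N., Pokutta, S.: Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)
17. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)
18. Queyranne, M., Wolsey, L.A.: Tight MIP formulations for bounded up/down times and interval-dependent start-ups. Math. Program. **164**, 129–155 (2017)
19. Rajan, D., Takriti, S.: Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628 (2005)
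20. Silbernagl, M., Huber, M., Brandenberg, R.: Improving accuracy and efficiency of start-up cost formulations in MIP unit commitment by modeling power plant temperatures. arXiv:1408.2644 (2014)
21. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8**, 1–230 (2015)
22. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
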